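# Asymptotic Security under Finite Chains of Estimations: A Binary Digit Law for a Threshold Signaling Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasahara, Sarıtaş, and Sandberg gave conditions under which an attacker who cannot observe the defender's reactions eventually stops attacking. Their solution concept cuts off an infinite chain of estimations by letting the attacker assume that her strategy is known, and they left longer chains open. We analyze such chains in the myopic two-action threshold game of their numerical example, extended to memoryless residual channels that satisfy a moment condition.

Infinite chains reproduce their secure solution. A chain that starts from the always-attack strategy and stops at a finite depth $d\ge1$ is never secure. For symmetric channels, including binary symmetric and Gaussian ones, its lower and upper attack frequencies lie between $2^{-\nu(d)}$ and $1-2^{-\nu(d)}$, where $\nu(d)$ is the number of ones in the binary expansion of $d$. The frequency is therefore exactly $1/2$ whenever $d$ is a power of two. For suitable parameters the strategies form Pascal's triangle modulo two and attain the lower bound at every depth.

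If the measurements are disclosed, the frequency for symmetric channels is $1/2$ at every depth $d\ge1$, and we give an instance in which covertness raises it to $3/4$. A defender who commits never to withdraw her reaction restores security at every depth $d\ge2$.

## I. Introduction

A model-based defender of a control system interprets residuals through a conjecture about how an intruder would behave. An intruder who cannot see the defender's reactions must guess that conjecture. Her guess depends on what she thinks the defender thinks she has guessed, and so on. Because nothing is observed, no event corrects an error in this chain.

Sasahara, Sarıtaş, and Sandberg [1] formulated this chain of estimations for a repeated signaling game with covert reaction. They closed it at the first link, by supposing that the attacker takes the defender's conjecture to be her true strategy. The belief that she attributes to the defender is then monotone. Under a condition that rational attackers avoid certain detection, they deduced *asymptotic security*: attacks eventually cease. The use of multiple estimations is the last open problem in their conclusion.

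One might expect the guarantee to hold approximately once the attacker reasons deeply enough. We show that this is false in the very game used to illustrate it. The results are as follows.

1. Every infinite chain yields the secure strategy of [1]. Finite chains started from the always-attack strategy converge to it at each fixed time (Proposition 1).
2. Each of these finite chains nevertheless attacks with positive lower frequency. This remains true if each conjecture is a mixture of shallower strategies (Theorem 1).
3. For symmetric channels, the frequency obeys sharp bounds determined by the binary digits of the depth, and it does not tend to zero as the depth grows (Theorem 2). This is the main result.
4. With disclosed measurements, the frequency is the same at all depths $d\ge1$ (Theorem 3). Covertness can make it arbitrarily smaller, leave it unchanged, or increase it.
5. If the defender commits to a latched reaction, depth two suffices for security from any starting strategy (Proposition 3).

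The theorem of [1] is thus not contradicted, but it cannot be extended to finite chains of this kind, even in the weak sense of a vanishing attack frequency.

Later work extends asymptotic security to Markov decision processes [2], [3] and treats asymmetric recognition of the game [3], [4]. Those studies use equilibria, in which the strategies of the types are correctly conjectured. Finite chains belong to level-$k$ and cognitive hierarchy theory [5]–[7], which has been applied to repeated-game strategies [8] and to cyber-physical security [9], [10]. The idea that finite and infinite orders of reasoning can differ goes back at least to Rubinstein [11].

Persistent cycles under a misspecified model, and action frequencies that balance two Kullback–Leibler drifts, are known from [12], [13]. The constant $\rho$ below is such a frequency. The parity of binomial coefficients is classical [14], and our counting step is related to the polynomial weight inequality of [15]. To our knowledge, the new contribution is that the best response to a Bayesian detector acts, outside a set of density zero, as summation modulo two. The digit law follows from this fact.

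Section II gives the model, Section III states the results, Section IV presents exact examples, and Section V concludes. Proofs are in the Appendix.

### Notation

For $s\in\{0,1\}^{\mathbb Z_+}$, let $N_s(k)=\sum_{t<k}s_t$. The lower and upper limits of $N_s(k)/k$ are $\underline{\rm fr}(s)$ and $\overline{\rm fr}(s)$, written ${\rm fr}(s)$ when they agree. Sequences are also written as words, such as $1^T0^\infty$. The number of ones in the binary expansion of $d$ is $\nu(d)$. We put $g(x)=1/(1+e^{-x})$ and denote the imaginary unit by $\mathrm i$.

## II. Control System with a Chain of Estimations

### A. Motivating Example

Suppose that an operator monitors a network link and secretly moves her traffic to a protected link while she suspects tampering. An attacker thinks that the monitor is tuned to uninterrupted tampering. She attacks until she expects to be suspected and then waits. To such a monitor, clean residuals are evidence that no attacker exists, so after a while she resumes.

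A deeper attacker supposes that the monitor has been tuned to this intermittent schedule, and she responds to that monitor instead. The question is whether repeating this reasoning drives the attack frequency to zero.

### B. System Description

At step $k\in\mathbb Z_+$ the sender chooses $a_k\in\{0,1\}$, where $1$ is an attack. The receiver observes a residual $Y_k$. Given the action, the plant inputs, and the past, the residual has law $Q_{a_k}$. Expectation under $Q_a$ is denoted by $\mathbb E_a$.

**Assumption 1 (Residual Channel).** The laws $Q_0$ and $Q_1$ are distinct and mutually absolutely continuous. The log-likelihood ratio $\xi=\log(dQ_1/dQ_0)$ satisfies $\mathbb E_a e^{|\xi|}<\infty$ for $a=0,1$.

Define
$$D_1=\mathbb E_1\xi>0,\qquad D_0=-\mathbb E_0\xi>0,\qquad \rho=\frac{D_0}{D_0+D_1}.$$
The channel is *symmetric* if the law of $\xi$ under $Q_0$ is the law of $-\xi$ under $Q_1$. In that case $\rho=1/2$.

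In the example of [1], the residual indicates whether the measurement differs from the simulated state. It equals $a_k$ with probability $\lambda$, and we may take $1/2<\lambda<1$. This binary channel is symmetric. So is a constant bias injected into Gaussian noise.

### C. Game Description

A benign sender always plays $0$. The receiver's belief $\pi_k$ is her probability, given $Y_{0:k-1}$, that the sender is malicious. We use the payoffs and timing of [1, Sec. IV].

**Assumption 2 (Threshold Game).** We have $0<\pi_0<q<1$. The receiver plays $r_k=1$ if $\pi_k\ge q$ and $r_k=0$ otherwise. The malicious sender is myopic, with utilities $3,2,1,0$ for $(a,r)=(1,0),(0,0),(0,1),(1,1)$, respectively.

The sender thus wants to attack exactly when the receiver does not react. Under covert reaction she observes neither residuals nor reactions. The inputs carry no information about them, so we identify her strategy with its action sequence $s$.

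If the receiver conjectures the sequence $\sigma$, Bayes' rule gives
$$\pi_k=g\Big(L+\sum_{t<k}\sigma_t\,\xi(Y_t)\Big),\qquad L=\log\frac{\pi_0}{1-\pi_0}.\tag{1}$$
As in [1], the sender replaces this unknown belief by its expectation $\hat\pi_k=\mathbb E[\pi_k]$, computed with independent $Y_t\sim Q_{s_t}$. Her best response is
$$s_k=1\quad\Longleftrightarrow\quad\hat\pi_k<q.\tag{2}$$
This recursion determines a unique sequence, which we denote by $s=\Phi(\sigma)$.

### D. Chains of Estimations

The solution concept of [1] is the equation $s=\Phi(s)$. Without that truncation, the conjecture is itself a response to a further conjecture.

**Definition 1 (Infinite and Finite Chains).** An *infinite chain* is a family of sequences satisfying $\sigma^{(n)}=\Phi(\sigma^{(n+1)})$ for every $n\ge0$. Given an *anchor* $s^0$, the *depth-$d$ strategy* is $s^d=\Phi^d(s^0)$. The *default anchor* is $1^\infty$.

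A chain closed into a loop of any length is a special case of an infinite chain. The default anchor is the best response to a receiver who never updates, since $\Phi(0^\infty)=1^\infty$.

**Definition 2 (Asymptotic Security).** A strategy is *asymptotically secure* if it contains finitely many attacks.

## III. Analysis: Attack Frequency at Finite Depth

Assumptions 1 and 2 hold throughout, except where a modification is stated.

### A. Infinite and Finite Chains

Let $S_{i,j}$ be a sum of $i$ copies of $\xi$ under $Q_1$ and $j$ copies under $Q_0$, all independent. Put
$$H(i,j)=\mathbb E\,g(L+S_{i,j}),\qquad T=\min\{i:H(i,0)\ge q\}.$$
We have $T\ge1$, and $T<\infty$ by the law of large numbers.

**Proposition 1 (Infinite Chains).** The sequence $s^*=1^T0^\infty$ is the unique fixed point of $\Phi$, and every member of every infinite chain equals $s^*$. For the default anchor, $s^d_k=s^*_k$ whenever $k<T+d$.

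The truncation in [1] therefore loses nothing for infinite chains in this game. For finite chains, the agreement with $s^*$ is temporary.

**Theorem 1 (Failure at Every Finite Depth).** If $\underline{\rm fr}(s^0)=\delta>0$, then
$$\underline{\rm fr}(s^d)\ge\rho^d\delta\qquad\text{for every }d.$$
The same bound holds if each $s^d$ is instead the response (2) to a receiver whose conjecture is any probability distribution on $s^0,\dots,s^{d-1}$.

### B. The Binary Digit Law

Theorem 1 leaves open the possibility that the frequency vanishes as $d\to\infty$. The main theorem excludes this for symmetric channels.

**Theorem 2 (Binary Digit Law).** Let the channel be symmetric.

(i) For every anchor with $\underline{\rm fr}(s^0)=\delta$ and every $d\ge1$,
$$\delta\,2^{-\nu(d)}\le\underline{\rm fr}(s^d)\le\overline{\rm fr}(s^d)\le1-\delta\,2^{-\nu(d)}.\tag{3}$$
In particular, the default anchor gives ${\rm fr}(s^d)=1/2$ whenever $d$ is a power of two.

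(ii) There is $\varepsilon>0$, depending on the channel, such that the following holds for $q=1/2$ and $1/2-\varepsilon<\pi_0<1/2$. The default anchor gives
$$s^d_0=1,\qquad s^d_k=\binom{k-1}{d}\bmod 2\quad(k\ge1),\tag{4}$$
and hence ${\rm fr}(s^d)=2^{-\nu(d)}$ for every $d$. For each $d\ge1$, some anchor with finitely many zeros gives ${\rm fr}(s^d)=1-2^{-\nu(d)}$.

Both bounds in (3) are thus sharp for $\delta=1$. In case (ii), depth $2^n-1$ has frequency $2^{-n}$, and one more estimation raises the frequency to $1/2$.

The proof rests on two lemmas. Define the *response word* $w$ recursively by
$$i_n=N_w(n),\qquad j_n=n-i_n,\qquad w_n=1\iff H(i_n,j_n)<q.\tag{5}$$

**Lemma 1 (Response Word).** For every conjecture $\sigma$ and every $k$,
$$\Phi(\sigma)_k=w_{N_\sigma(k)}.\tag{6}$$
Moreover, $\sup_k\hat\pi_k<1$ along this response.

**Lemma 2 (Alternation).** For a symmetric channel, the set $\{n:w_n=w_{n+1}\}$ has density zero.

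Together the lemmas say that, apart from a set of density zero, the sender switches her action exactly after the steps at which the receiver expects an attack. Lemma 2 is the technical step. Balancing the drifts shows only that half of the letters of $w$ are ones, which would allow any concatenation of $01$ and $10$. We obtain alternation by extending $H$ analytically along diagonals and counting zeros.

Lemma 1 also locates the failure of the argument in [1]. The estimated belief remains bounded away from one, but it need not be monotone. Assumption 5 of [1], on the exact belief, concerns self-consistent profiles and holds for $s^*$. We do not assert it at finite depth.

The digit law is not an artifact of replacing the belief by its mean. A sender who maximizes expected utility under Assumption 2 attacks when ${\rm Prob}(\pi_k\ge q)<1/2$. We let her wait in case of a tie.

**Proposition 2 (Expected-Utility Sender).** Consider the binary symmetric channel, and let $\ell=\log(\lambda/(1-\lambda))$. Theorem 2(i) also holds for the expected-utility sender. For the default anchor, her strategies are given by (4) whenever $\log(q/(1-q))-L\le\ell$.

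### C. Disclosed Belief

Suppose now that the sender observes $Y_{0:k-1}$. Strategies become functions of the residual history, and the sender can compute the belief associated with any conjecture. With the default anchor $a^0_k=1$, the chain is given for $h\ge1$ by
$$z_h(k)=L-\log\frac q{1-q}+\sum_{t<k}a^{h-1}_t\xi(Y_t),\qquad a^h_k=\mathbf 1\{z_h(k)<0\}.\tag{7}$$

**Theorem 3 (Disclosed Belief).** If the sender plays $a^d$ with $d\ge1$, then ${\rm fr}(a^d)=\rho$ almost surely. Symmetry is not required.

For symmetric channels and the default anchor, covertness therefore has no effect on the frequency at depths $1,2,4,8,\dots$. For the parameters in Theorem 2(ii), it divides the frequency by exactly $2^{\nu(d)-1}$. Section IV shows that it can also increase the frequency.

### D. Security by Latched Reaction

The attacks recur because clean residuals can cancel a reaction. Suppose instead that reactions are covert and that the receiver commits to play $r_k=1$ exactly when $\max_{t\le k}\pi_t\ge q$. In analogy with (2), the sender attacks exactly when $\mathbb E\max_{t\le k}\pi_t<q$. Denote her response by $\Psi(\sigma)$.

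**Proposition 3 (Latched Reaction).** There is $T'\le T$ such that $\Psi^d(\sigma)=1^{T'}0^\infty$ for every anchor $\sigma$ and every $d\ge2$.

This rule is a commitment and need not be a myopic best response of the receiver. Under a benign sender the posterior odds form a nonnegative martingale. By the maximal inequality, the probability of ever latching is then at most $\pi_0(1-q)/(q(1-\pi_0))$.

## IV. Numerical Example

The parameters in [1] are $\lambda=0.55$, $q=0.85$, and $\pi_0=0.15$. Their self-consistent sender stops after $T$ attacks. By Theorem 2, with the default anchor, the sender of depth $2^n$ attacks with frequency exactly $1/2$ for every $n$.

The next two instances can be solved exactly.

**Proposition 4 (Two Priors).** Let $\lambda=3/4$ and $q=1/2$, and use the default anchor. If $\pi_0=2/5$, then (4) holds. If $\pi_0=5/14$, then ${\rm fr}(s^3)=3/4$.

For $\pi_0=2/5$, the strategies begin as follows.

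| Depth | Actions at $k=0,\dots,16$ | Covert frequency | Disclosed frequency |
|---|---|---|---|
| 1 | `1 0101010101010101` | 1/2 | 1/2 |
| 2 | `1 0011001100110011` | 1/2 | 1/2 |
| 3 | `1 0001000100010001` | 1/4 | 1/2 |
| 4 | `1 0000111100001111` | 1/2 | 1/2 |
| 5 | `1 0000010100000101` | 1/4 | 1/2 |
| 6 | `1 0000001100000011` | 1/4 | 1/2 |
| 7 | `1 0000000100000001` | 1/8 | 1/2 |
| 8 | `1 0000000011111111` | 1/2 | 1/2 |

The fixed point is $10^\infty$ for both priors. At depth three, covertness halves the attack frequency for the prior $2/5$ and raises it by half for the prior $5/14$.

## V. Conclusion

In the threshold game, asymptotic security holds for every infinite chain of estimations and fails for every finite chain whose anchor has positive lower frequency. For symmetric channels the failure persists as the depth grows, with sharp bounds given by the binary digits of the depth. Concealing the belief does not remove the failure, whereas latching the reaction does.

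Several cases remain open. For asymmetric channels we have only the bound of Theorem 1, and we do not know whether the covert frequency can tend to zero with the depth. For symmetric channels with general parameters, we have not determined the exact frequency at depths other than powers of two. Larger action sets and cumulative utilities are not treated.

## Appendix

### Proof of Lemma 1

Let $s=\Phi(\sigma)$ and argue by induction on $k$. Put $n=N_\sigma(k)$, and let $t_0<\dots<t_{n-1}$ be the steps before $k$ at which $\sigma_t=1$. Only these steps enter (1). Since $N_\sigma(t_h)=h$, the induction hypothesis gives $s_{t_h}=w_h$. The sum in (1) therefore has the law of $S_{i_n,j_n}$. Hence $\hat\pi_k=H(i_n,j_n)$ and $s_k=w_n$.

For the second claim, $g(x+\xi)$ is concave in $e^\xi$ and $\mathbb E_0e^\xi=1$. Jensen's inequality gives $H(i,j+1)\le H(i,j)$. Also $1-g(x+y)\ge\min(1,e^{-y})(1-g(x))$, so
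$$1-H(i+1,j)\ge c\,(1-H(i,j)),\qquad c=\mathbb E_1\min(1,e^{-\xi})\in(0,1].$$
In (5), the index $i$ increases only when $H<q$. Thus $1-\hat\pi_k\ge c(1-q)$ for all $k$. ∎

### Proof of Proposition 1

The word $w$ begins with $1^T0$, and $N_{s^*}(k)=\min(k,T)$. By (6), $\Phi(s^*)=s^*$.

Again by (6), if two sequences agree in their first $n$ entries, their images agree in their first $n+1$ entries. A member of an infinite chain lies in the image of $\Phi^n$ for every $n$, so it agrees with $s^*$ everywhere. This includes every fixed point. Finally, $1^\infty$ and $s^*$ agree in their first $T$ entries, which gives the last claim. ∎

### Proof of Theorem 1

Let the conjecture assign probabilities $p_h$ to finitely many sequences $\sigma^h$, each of lower frequency at least $\eta>0$. Let $s$ be the response. It suffices to prove $\underline{\rm fr}(s)\ge\rho\eta$, since the theorem then follows by induction on $d$.

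The posterior odds at step $k$ are $e^L\sum_hp_he^{X^h_k}$, where $X_k^h=\sum_{t<k}\sigma^h_t\xi(Y_t)$. Each $X^h_k$ has variance $O(k)$ and mean
$$(D_0+D_1)\sum_{t<k}\sigma^h_t(s_t-\rho)\le(D_0+D_1)\big(N_s(k)-\rho N_{\sigma^h}(k)\big).$$

Fix $0<c<\rho\eta$. Suppose that $s_k=0$ and $N_s(k)\le ck$ for infinitely many $k$. Along these steps, every $X^h_k$ tends to $-\infty$ in probability by Chebyshev's inequality. Then $\hat\pi_k\to0$ along them, contradicting (2).

Thus $N_s(k)>ck$ at all sufficiently late zeros of $s$. If $s$ has finitely many zeros, its frequency is one. Otherwise, for large $k$, let $k'$ be the last zero before $k$. Then
$$N_s(k)=N_s(k')+k-k'-1\ge ck-1.$$
Letting $c\uparrow\rho\eta$ completes the proof. ∎

### Proof of Lemma 2

Write $n=i+j$ and $m=i-j$, and let $m^\pm=\max(\pm m,0)$. Let $F$ be the standard normal distribution function. The proof uses only the following two properties of $H$, with constants $C,\gamma>0$.

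**(P1)** For $n\ge1$, we have $|H(i,j)-F(\gamma m/\sqrt n)|\le C/\sqrt n$.

**(P2)** For each $m\in\mathbb Z$, there is a holomorphic function $f_m$ on ${\rm Re}\,z>0$ that is real on the positive axis and satisfies
$$|f_m|\le C(1+|m|),\qquad f_m(b)=H(b+m^+,b+m^-)-q\quad(b=1,2,\dots).$$

*Step 1: verification of the properties.* Let $W$ be an independent variable with distribution function $g$. It is symmetric, so $H(i,j)={\rm Prob}(L+S_{i,j}+W>0)$.

By symmetry of the channel, $S_{i,j}$ has mean $mD_1$ and variance $nv$, where $v={\rm Var}_1\xi>0$. Its summands have bounded third absolute moments. By the Berry–Esseen theorem [16], its distribution function is uniformly within $O(n^{-1/2})$ of the corresponding normal one. The shift by $L+W$ changes the normal probability by at most $\mathbb E|L+W|/\sqrt{2\pi nv}$. This proves (P1) with $\gamma=D_1/\sqrt v$.

Let $\psi(t)=\mathbb E_1e^{\mathrm it\xi}$ and $\psi_m=\psi^{m^+}\bar\psi^{\,m^-}$. By symmetry, $S_{b+m^+,b+m^-}$ has characteristic function $|\psi|^{2b}\psi_m$. That of $W$ is $\pi t/\sinh(\pi t)$. For a variable $X$ with a continuous distribution, the inversion formula [17] states
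$${\rm Prob}(X>0)=\frac12+\frac1\pi\int_0^\infty\frac{{\rm Im}\,\mathbb Ee^{\mathrm itX}}{t}\,dt.$$
The required values at the integers are therefore taken by
$$f_m(z)=\frac12-q+\int_0^\infty|\psi(t)|^{2z}\,\frac{{\rm Im}\big(e^{\mathrm itL}\psi_m(t)\big)}{\sinh(\pi t)}\,dt,\tag{8}$$
where $0^{2z}=0$. The first factor of the integrand has modulus at most one, and
$$\big|{\rm Im}\big(e^{\mathrm itL}\psi_m(t)\big)\big|\le t\,\big(|L|+|m|\,\mathbb E_1|\xi|\big).$$
Since $t/\sinh(\pi t)$ is integrable, $f_m$ is holomorphic and obeys the stated bound. This proves (P2).

*Step 2: runs are bounded.* Put $m_n=i_n-j_n$ and $\kappa=F^{-1}(q)/\gamma$. By (P1) and $F'(\gamma\kappa)>0$, there is a constant $A$ such that, for all large $n$,
$$m_n\ge\kappa\sqrt n+A\ \Rightarrow\ w_n=0,\qquad m_n\le\kappa\sqrt n-A\ \Rightarrow\ w_n=1.$$
We have $m_{n+1}-m_n=2w_n-1$, while the increments of $\kappa\sqrt n$ tend to zero. It follows that
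$$B:=\sup_n|m_n-\kappa\sqrt n|<\infty.\tag{9}$$
A run of $R$ equal letters changes $m_n$ by $R$ in absolute value. Hence $R\le2B+|\kappa|\sqrt R$, and the run lengths are bounded.

*Step 3: reduction to zeros.* Call $n\ge1$ a *break* if $w_{n-1}\ne w_n=w_{n+1}$. Every maximal run of length at least two, except possibly the initial run, starts at a break. By Step 2, it suffices to show that breaks have density zero.

At a break,
$$(i_{n+1},j_{n+1})=(i_{n-1}+1,\,j_{n-1}+1),\qquad w_{n+1}\ne w_{n-1}.$$
Put $m=m_{n-1}$ and $b=(n-1-|m|)/2$. By (9), $b\ge1$ for large $n$. Exactly one of $f_m(b)$ and $f_m(b+1)$ is then negative. So $f_m\not\equiv0$, and $f_m$ has a zero in $[b,b+1]$. The pair $(m,b)$ determines $n$, so each zero of each $f_m$ accounts for at most two breaks.

*Step 4: counting zeros.* We use the Blaschke inequality for a half-plane [18]. If $f$ is holomorphic with $|f|\le M$ on ${\rm Re}\,z>0$, and $x_1,\dots,x_J$ are distinct positive zeros, then
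$$|f(x)|\le M\prod_{h=1}^J\frac{|x-x_h|}{x+x_h}\qquad(x>0).\tag{10}$$

Suppose first that $q=1/2$. Then $\kappa=0$, and by (9) only finitely many $m$ occur. If $f_m\not\equiv0$, apply (10) at a positive point where $f_m$ does not vanish. This shows that the reciprocals of its zeros in $[1,\infty)$ have a finite sum. Hence it has $o(N)$ zeros in $[1,N]$, and there are $o(N)$ breaks up to $N$.

Suppose next that $q\ne1/2$, and consider the breaks in $[N,2N]$ for large $N$. By (9), they have $|m|\le C_1\sqrt N$ for a constant $C_1$. The associated zeros lie in $[N/4,2N]$.

Choose an integer $K\ge3$ such that $F(\gamma C_1/\sqrt{2K})-1/2\le|q-1/2|/4$. For large $N$, (P1) gives $|f_m(KN)|\ge|q-1/2|/2$ for all these $m$. If $f_m$ has $J$ zeros in $[N/4,2N]$, then (10) yields
$$\frac{|q-1/2|}{2}\le C\big(1+C_1\sqrt N\big)\Big(\frac{4K-1}{4K+1}\Big)^J.$$
Thus $J=O(\log N)$ uniformly in $m$, and $[N,2N]$ contains $O(\sqrt N\log N)$ breaks. Summation over dyadic intervals completes the proof. ∎

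### Proof of Theorem 2

Let $(\Delta s)_k=s_k+s_{k+1}\bmod2$. We use Lucas' theorem [14]: $\binom ne$ is odd exactly when every binary digit of $e$ is at most the corresponding digit of $n$.

*(i)* Write $s\approx s'$ if the two sequences differ on a set of density zero. This relation is preserved by $\Delta$.

By (6), $(\Delta\Phi(\sigma))_k$ differs from $\sigma_k$ only if $\sigma_k=1$ and $w_n=w_{n+1}$ for $n=N_\sigma(k)$. Each $n$ arises from at most one such $k$, and $n\le k$. Lemma 2 therefore gives $\Delta\Phi(\sigma)\approx\sigma$ for every $\sigma$. By induction, $\Delta^ds^d\approx s^0$.

Let $E_d$ be the set of $e\in\{0,\dots,d\}$ for which $\binom de$ is odd. Then $|E_d|=2^{\nu(d)}$ and
$$(\Delta^ds^d)_k=\sum_{e\in E_d}s^d_{k+e}\bmod2.$$
The number of terms is even. Whenever the sum is odd, its terms therefore include both a one and a zero. Each entry of $s^d$ occurs in at most $2^{\nu(d)}$ of these sums. Consequently, the first $n+d$ entries of $s^d$ contain at least $2^{-\nu(d)}N_{s^0}(n)-o(n)$ ones, and the same lower bound holds for the zeros. This proves (3).

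*(ii)* For $m\ge0$, let $X_m=L+S_{m,0}$ and define
$$R_m(u)=\mathbb E\,\frac{\sinh X_m}{\cosh X_m+u}\qquad(u\ge1).$$
The variable $S_{j,j}$ is symmetric, and
$$g(x+y)+g(x-y)-1=\frac{\sinh x}{\cosh x+\cosh y}.\tag{11}$$
Hence
$$2H(j+m,j)-1=\mathbb E\,R_m(\cosh S_{j,j}).\tag{12}$$
For $L<0$ we have $R_0<0$. We claim that $R_1>0$ on $[1,\infty)$ when $L$ is close to zero.

Let $\mu$ be the law of $\xi$ under $Q_1$. By symmetry, its reflection is $e^{-x}\mu(dx)$. At $L=0$, therefore,
$$uR_1(u)=\int_{x>0}(1-e^{-x})\frac{u\sinh x}{\cosh x+u}\,\mu(dx)\ge R_1(1)>0.$$
The derivative of $u\sinh x/(\cosh x+u)$ in $x$ lies between $0$ and $\cosh x$. By Assumption 1, $uR_1(u)$ is thus continuous in $L$, uniformly in $u\ge1$. This proves the claim.

For $q=1/2$ and small negative $L$, (12) now gives $H(j,j)<q<H(j+1,j)$ for every $j$. So $w=(10)^\infty$, and (6) becomes
$$\Phi(\sigma)_0=1,\qquad\Delta\Phi(\sigma)=\sigma.\tag{13}$$
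Formula (4) follows by induction from Pascal's rule. By Lucas' theorem, $\binom{k-1}d$ is odd exactly when $\nu(d)$ specified binary digits of $k-1$ equal one. The frequency is therefore $2^{-\nu(d)}$.

For the upper bound, define $x_0=1$, $x_k=0$ for $1\le k\le d$, and $x_k=1+\binom{k-1}d\bmod2$ for $k>d$. The anchor $s^0=\Delta^dx$ equals one at every $k>d$. Also $(\Delta^ex)_0=1$ for $0\le e\le d$. By (13), $\Phi(\Delta^{e+1}x)=\Delta^ex$ for $e<d$. Hence $s^d=x$, whose frequency is $1-2^{-\nu(d)}$. ∎

### Proof of Proposition 2

Let $h=\lceil(\log(q/(1-q))-L)/\ell\rceil\ge1$. The proof of (6) applies with the decision threshold $1/2$ and with
$$H(i,j)={\rm Prob}(S_{i,j}/\ell\ge h).$$
Property (P1) follows directly from the Berry–Esseen theorem.

For integers $k$, the integral $\int_0^\pi\sin((k+\frac12)t)/\sin(t/2)\,dt$ equals $\pi$ if $k\ge0$ and $-\pi$ otherwise. Since $S_{i,j}/\ell$ is an integer, we may replace (8) by
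$$f_m(z)=\frac1{2\pi}\int_0^\pi|\psi(t/\ell)|^{2z}\,\frac{{\rm Im}\big(e^{-\mathrm it(h-1/2)}\psi_m(t/\ell)\big)}{\sin(t/2)}\,dt.$$
The numerator has modulus at most $t(h+|m|)$, so (P2) holds with threshold $1/2$. Steps 2–4 of Lemma 2 and the proof of Theorem 2(i) now apply unchanged.

If $h=1$, put $p_j={\rm Prob}(S_{j,j}=0)>0$. The variable $S_{j,j}/\ell$ is symmetric and even-valued. Thus
$$H(j,j)=\tfrac12-\tfrac12p_j<\tfrac12,\qquad H(j+1,j)=\tfrac12+(\lambda-\tfrac12)p_j>\tfrac12.$$
Hence $w=(10)^\infty$, which gives (4). ∎

### Proof of Theorem 3

*Step 1: the strategies are nested.* We show that $a^h_k\le a^{h-1}_k$ on every residual history. This is clear for $h=1$. Assume it for $h$. We claim that
$$z_{h+1}(k)\ge\min(z_h(k),0)\qquad\text{for all }k.$$
Equality holds at $k=0$. Suppose that the claim holds at $k$. If $z_h(k)<0$, then $a^h_k=a^{h-1}_k=1$, and both variables receive the same increment. If $z_h(k)\ge0$, then $z_{h+1}(k)\ge0$ and $z_{h+1}$ does not move. In both cases the claim holds at $k+1$. It implies $a^{h+1}_k\le a^h_k$.

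*Step 2: the drift at depth $d$ is sublinear.* Let the sender play $a^d$. The conditional mean of $\xi(Y_k)$ is $\mu_k=(D_0+D_1)a^d_k-D_0$. The strong law for martingales with bounded conditional variances gives, almost surely,
$$z_h(n)=\sum_{k<n}a^{h-1}_k\mu_k+o(n)\qquad(1\le h\le d).\tag{14}$$
Fix such a sample path. Let $U(n)=\sum_{k<n}a^{d-1}_k\mu_k$ and $e(n)=z_d(n)-U(n)=o(n)$. The sequence $U$ can increase at step $k$ only if $U(k)<-e(k)$, and it can decrease only if $U(k)\ge-e(k)$. Therefore
$$|U(n)|\le\max_{k<n}|e(k)|+D_0+D_1=o(n).$$

*Step 3: shallower strategies rarely wait on this path.* Let $I_h(n)$ be the number of $k<n$ with $a^h_k=0$, and let $V(n)=\sum_{k<n}\mu_k$. For $h\le d$, Step 1 shows that $a^h_k=0$ implies $\mu_k=-D_0$. Hence
$$\sum_{k<n}a^h_k\mu_k=V(n)+D_0I_h(n).$$
Step 2 and (14) then give
$$V(n)=-D_0I_{d-1}(n)+o(n),\qquad z_h(n)=D_0\big(I_{h-1}(n)-I_{d-1}(n)\big)+o(n).\tag{15}$$

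We have $I_0=0$. Suppose that $I_{h-1}(n)=o(n)$ for some $1\le h\le d-1$. At every $n$ with $a^h_n=0$ we have $z_h(n)\ge0$. Along these $n$, Step 1 and (15) give $I_h(n)\le I_{d-1}(n)=o(n)$. Since $I_h$ increases only at these steps, $I_h(n)=o(n)$ along all $n$.

By induction, $I_{d-1}(n)=o(n)$, and so $V(n)=o(n)$. This is the assertion ${\rm fr}(a^d)=\rho$. ∎

### Proof of Proposition 3

Let $S_t$ be the partial sums of independent copies of $\xi$ under $Q_1$. Define
$$T'=\min\Big\{i:\mathbb E\max_{t\le i}g(L+S_t)\ge q\Big\}\le T.$$
The expected running maximum of the belief is nondecreasing for every conjecture and every action sequence. A sender who stops therefore never resumes.

Until she stops, that expectation at step $k$ equals the displayed expectation with $i=N_\sigma(k)$. Thus $\Psi(\sigma)$ attacks exactly at the steps before
$$\tau=\inf\{k:N_\sigma(k)=T'\}\in[T',\infty].$$
In particular, $\Psi(\sigma)$ begins with $T'$ ones. A second application gives $\Psi^2(\sigma)=1^{T'}0^\infty$ for every $\sigma$, and hence the claim for all $d\ge2$. ∎

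### Proof of Proposition 4

For both priors $L<0$, so $H(j,j)<1/2$ for all $j$ by (12).

For $\pi_0=2/5$,
$$4R_1(u)=\frac{81}{45+36u}-\frac{77}{85+36u}>0.$$
By (12), $w=(10)^\infty$, and (4) follows.

For $\pi_0=5/14$,
$$R_1(u)=\frac6{17+15u}-\frac{88}{377+135u},$$
$$16R_2(u)=\frac{108}{13+5u}-\frac{168}{53+45u}-\frac{3268}{3293+405u}\ge\frac{108-42-41}{13+5u}>0.$$
Thus $H(j+2,j)>1/2$ for all $j$. It remains to find the sign of $H(j+1,j)-1/2$.

With $\ell=\log3$, put $c_j(n)=\mathbb E R_1(\cosh(S_{j,j}+2n\ell))$ for $n\in\mathbb Z$. Then $c_j(0)=2H(j+1,j)-1$ and
$$16\,c_{j+1}(n)=3c_j(n-1)+10c_j(n)+3c_j(n+1).$$
Direct substitution gives $c_0(0)=62/3968$ and $c_0(\pm1)=-73/3968$. Since $R_1(u)<0$ for $u\ge2$, we also have $c_0(n)<0$ for every $n\ne0$. In particular, $c_0(0)>0$ and $c_1(0)>0$.

The sequence $c_2$ is the convolution of $c_0$ with $(9,60,118,60,9)/256$. At every $n$, the weight on $c_0(0)$ is at most the total weight on $c_0(\pm1)$. So $c_2$ is negative everywhere, and the recursion shows the same for all $j\ge2$.

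These signs determine $w$ through (5). Applying (6) gives
$$s^1=w=10101(10)^\infty,\qquad s^2=10011011(1100)^\infty,\qquad s^3=10001001(1011)^\infty.$$
Therefore ${\rm fr}(s^3)=3/4$. ∎
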